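# The Exact Second-Order Gain from Smoothing in Functional Response Quantile Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how much any estimator can improve on pointwise quantile regression when the response is a densely observed curve. The quantile level is fixed and the loss is averaged squared error. The coefficient function lies in a Sobolev ball of order $q\ge2$, and the error densities are Hölder with an exponent in $(2/3,1)$. The error signs at lag $t$ differ with probability of order $t^H$, with a prescribed weighted intensity. Over this class, the largest guaranteed reduction in risk has order $n^{-2q/(2q-H)}$, and we find its exact constant. For smooth stationary Gaussian errors, the constant involves the zero-crossing rate. When $q=2$ and $H=1$, the local linear estimator of Zhou et al. (2023), suitably tuned and used away from the boundary, secures 94% of this reduction. The lower bound already holds for group designs, in shrinking neighborhoods of stationary laws.

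*Key words and phrases:* Bahadur representation, Functional data, Pinsker constant, Second-order minimax, Zero crossings.

## 1. Introduction

Quantile regression with a curve as the response describes how covariates move a chosen quantile at every location. At a level $\tau\in(0,1)$, the model is

$$y_i(s)=x_i^{\mathrm T}\beta(s)+\eta_i(s)\qquad(i=1,\dots,n;\ s\in[0,1]),\tag{1.1}$$

where $x_i\in\mathbb R^p$ and the conditional $\tau$th quantile of $\eta_i(s)$ is zero. Liu, Li and Morris (2020) fit a separate regression at each sampling location. Zhou et al. (2023) pool neighboring locations by local linear smoothing, and report smaller errors in most of their simulations. Both papers obtain root-$n$ Gaussian limits, so rates of convergence do not explain this advantage. Nor do they tell us how much more another method could achieve.

We answer both questions through the second-order term of the risk. In the main case, $\int\|\beta''\|^2\le L^2$, and the error curves cross zero at a finite weighted rate $A$. Under the conditions of Section 3, the largest reduction in risk that can be guaranteed relative to pointwise regression is asymptotic to

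$$3\Big(\frac{2}{3\pi}\Big)^{4/3}L^{-2/3}\Big(\frac An\Big)^{4/3}.\tag{1.2}$$

This is worth an order of $n^{2/3}$ additional curves. The gain arises because quantile regression uses the signs of the errors, and the sign of a smooth curve jumps.

The optimality results we know for this sampling scheme are of first order. Cai and Yuan (2011) and Berger, Hermann and Holzmann (2023) give minimax rates for mean curves, and Liu, Li and Morris (2020) attain the rate of Cai and Yuan for quantiles. Hart and Wehrly (1986) found that smoothing a mean curve can reduce the variance at second order. Swanson (2007) showed that the median of Brownian motions has a rougher limit than their mean. Falk (1984) and Fernandes, Guerre and Horta (2021) study gains from smoothing with a scalar response.

The closest work is the second-order minimax theory of Golubev and Levit (1996) for distribution functions; see also Dalalyan, Golubev and Tsybakov (2006). We follow them in pairing the filter of Pinsker (1980) with a van Trees inequality (Gill and Levit, 1995). For $H=1$, our numerical constant solves the same variational problem as that of Golubev and Levit. Here, however, the unknown is a law on paths, and the smoothness constraint applies to a nonlinear functional of that law.

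We make three contributions. First, we construct least favorable laws on paths and prove a lower bound with the exact constant. The case (1.2) is critical, and the construction perturbs a growing number of response levels at once. Second, we refine the Bahadur representation, since its usual $n^{-3/4}$ remainder controls the risk only to order $n^{-5/4}$. Third, we attain the bound and show that no estimator can increase the guaranteed gain of well-tuned local linear smoothing by more than 6% in the case (1.2).

## 2. Estimation procedure

### 2.1 Setting

We observe independent copies of $(x,y)\sim P$ at $s_j=j/m$, for $j=1,\dots,m$. The risk of an estimator $\check\beta$ is

$$R_P(\check\beta)=m^{-1}\sum_{j=1}^mE_P\|\check\beta(s_j)-\beta(s_j)\|^2 .$$

We fix an integer $q\ge2$ and constants $H\in(0,1]$, $\gamma\in(2/3,1)$ and $A,L>0$.

### 2.2 Three estimators

Let $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. The *pointwise estimator* $\hat\beta(s_j)$ minimizes $\sum_i\rho_\tau\{y_i(s_j)-x_i^{\mathrm T}b\}$. To ensure that moments exist, we project all regression quantiles onto the ball of radius $n$.

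A *kernel* $K$ is a bounded, even, compactly supported function with integral one and vanishing moments of orders $1,\dots,q-1$. Given a bandwidth $h$, put $u_k=k/(mh)$. Take weights $w_k$, supported on $|u_k|\le C$, that reproduce polynomials of degree below $q$ and satisfy $\sum|w_k|\le C$. We require the measure with mass $w_k$ at $u_k$ to converge weakly to $K(u)\,du$ as $mh\to\infty$. Integrating a piecewise polynomial interpolant against the kernel gives such weights. The *smoothed estimator* is

$$\tilde\beta(s_j)=\sum_kw_k\hat\beta(s_{j+k}).$$

If $q=2$ and $K$ is a continuous density, we may take $w_k\propto K(u_k)$. The *local linear estimator* of Zhou et al. (2023) is then the first block $b_1$ of the minimizer of

$$\sum_i\sum_kw_k\rho_\tau\{y_i(s_{j+k})-x_i^{\mathrm T}(b_1+u_kb_2)\}.$$

We use both smoothers only where the window lies inside the grid, and keep $\hat\beta$ elsewhere.

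## 3. Theoretical properties

Let $f(a\mid x,s)$ be the conditional density of $\eta(s)$, and define

$$J(s)=E\{f(0\mid x,s)xx^{\mathrm T}\},\qquad \psi(s)=J(s)^{-1}x\,[\tau-I\{\eta(s)\le0\}].$$

Put $c_H=\Gamma(1+H)\sin(\pi H/2)/(2\pi)$, so that $|t|^H=c_H\int(2-2\cos\omega t)|\omega|^{-1-H}d\omega$. Set

$$h_n=\Big\{\frac{2q\,c_HA}{(q-H)(2q-H)L^2n}\Big\}^{1/(2q-H)},\qquad \Delta_n=\frac{2q-H}{H}L^2h_n^{2q}.$$

For $q=2$ and $H=1$, $\Delta_n$ equals (1.2). In all cases $\Delta_n\ge cn^{-4/3}$. We assume throughout that $mh_n\to\infty$.

Given a constant $C_0$ and a sequence $\varepsilon_n\to0$, let $\mathcal P_n$ consist of the laws that obey (1.1) and the following conditions.

(A1) $\|x\|\le C_0$, $\sup_s\|\beta(s)\|\le C_0$, and $\int_0^1\|\beta^{(q)}\|^2\le L^2$.

(A2) $f(a\mid x,s)\le C_0$ and $|f(a\mid x,s)-f(0\mid x,s)|\le C_0|a|^\gamma$. Also, $J(s)\ge C_0^{-1}I_p$ and $\|J(s)-J(t)\|\le C_0|s-t|^\gamma$.

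(A3) For $1\le k\le mh_n\log n$, the numbers $A_{jk}=(k/m)^{-H}E\|\psi(s_{j+k})-\psi(s_j)\|^2$ satisfy $A_{jk}\le C_0$ and $|m^{-1}\sum_{j\le m-k}A_{jk}-A|\le\varepsilon_n$.

The *guaranteed gain* of an estimator is

$$\mathcal G_n(\check\beta)=\inf_{P\in\mathcal P_n}\{R_P(\hat\beta)-R_P(\check\beta)\}.$$

The lower bound is built around a reference process $X$ with the following properties.

(R1) $X(s)=\xi+\zeta(s)$, where $\xi\sim N(0,\sigma^2)$ with $\sigma>0$. The process $\zeta$ is independent of $\xi$ and strictly stationary, with continuous $T$-periodic paths. The distribution function $F$ of $X(s)$ satisfies $F(0)=\tau$. We write $f_0=F'(0)$.

(R2) $|t|^{-H}\mathrm{pr}[I\{X(0)\le a\}\ne I\{X(t)\le a\}]\to\lambda\in(0,\infty)$ as $(a,t)\to(0,0)$.

(R3) $E\{X(t)-X(0)\}^4\le C|t|^{4H}$. For all $a$ and all $b<1/2$, the time spent by $X$ in $[a-b,a+b]$ during one period has second moment at most $Cb^2\log(1/b)$.

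**Remark 1.** Conditions (A1)–(A3) allow continuous covariates, heteroscedasticity and nonstationary errors. Exponents $H>1$ cannot occur. Indeed, the probability that the signs at $s$ and $t$ differ is a pseudometric, so it vanishes identically if it is $o(|s-t|)$. For the same reason, the differentiability in Condition (C3) of Zhou et al. (2023) can extend to the diagonal only if the sign process is constant.

**Remark 2.** Let $X$ be stationary and Gaussian, with $F(0)=\tau$ and minimal period $T$. Suppose that its covariance has a positive integral over a period, and that $D=X(t)-X(0)$ has variance asymptotic to $c|t|^{2H}$. Then (R1)–(R3) hold.

For (R1), take $\xi$ to be the centered average over a period. For (R2), note that the midpoint of $X(0)$ and $X(t)$ is independent of $D$, so the probability is asymptotic to $f_0E|D|$. For (R3), the density of $\{X(0),X(t)\}$ is at most $C\,\mathrm{dist}(t,T\mathbb Z)^{-H}$.

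When $H=1$, $\lambda=f_0E|X'(0)|$ is the zero-crossing rate given by Rice's formula. A Gaussian sinusoid with a random intercept is an example. A Gaussian Fourier series with variances $(1+|k|)^{-1-2H}$ is an example for each $H<1$.

For a kernel with Fourier transform $\hat K$, define

$$B_K=\tfrac12\iint|u-v|^HK(u)K(v)\,du\,dv,\qquad D_K=\sup_{\omega\ne0}\frac{|1-\hat K(\omega)|}{|\omega|^q}.$$

**Theorem 1.** *Let $h\asymp h_n$.*

*(a) The smoothed estimator satisfies*
$$\mathcal G_n(\tilde\beta)\ge AB_Kh^H/n-D_K^2L^2h^{2q}-o(\Delta_n).\tag{3.1}$$

*(b) For each $\epsilon>0$, some kernel gives $\mathcal G_n(\tilde\beta)\ge(1-\epsilon)\Delta_n$ at $h=h_n$, for all large $n$.*

*(c) If $q=2$ and $H=1$, then (3.1) also holds for the local linear estimator.*

**Theorem 2.** *Let $X$ satisfy (R1)–(R3). Let $x$ take exactly $p$ linearly independent values, put $\Omega=E(xx^{\mathrm T})$, and let*
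$$A=\lambda\,\mathrm{tr}(\Omega^{-1})/f_0^2 .$$
*Let $\mathcal P_n^0\subset\mathcal P_n$ consist of the laws with this design under which $y$, given $x$, has a density within $1\pm1/\log n$ relative to the law of $X$. If $C_0$ is large enough and $\varepsilon_n\to0$ slowly enough, then*
$$\sup_{\check\beta}\inf_{P\in\mathcal P_n^0}\{R_P(\hat\beta)-R_P(\check\beta)\}\le\{1+o(1)\}\Delta_n .$$
*The supremum includes estimators that use the complete curves.*

Rescaling the examples in Remark 2 produces every value of $A$. The two theorems therefore give the following result.

**Corollary 1.** *If $C_0$ is large enough and $\varepsilon_n\to0$ slowly enough, then $\sup_{\check\beta}\mathcal G_n(\check\beta)=\{1+o(1)\}\Delta_n$.*

**Remark 3.** Let $q=2$ and $H=1$. The Epanechnikov kernel has $B_K=9/35$ and $D_K=1/10$. With $h=\{45A/(7L^2n)\}^{1/3}$, the right side of (3.1) is asymptotic to
$$\big(27\pi\sqrt{10}/280\big)^{4/3}\Delta_n\approx0.944\,\Delta_n .$$
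This bandwidth lies outside the theory of Zhou et al. (2023). Their Condition (C7) requires $mh\to\infty$ and $m=O(nh^3)$, which together force $nh^4\to\infty$.

**Remark 4.** Mean estimation with smooth errors has no comparable gain. Suppose that the errors are centered Gaussian with $C^q$ paths and average variance $V$. Take as a prior for the mean an independent copy of the error process, divided by $\log n$. It violates the bounds in (A1) with probability at most $e^{-c\log^2n}$, and its Bayes risk is $V/(n+\log^2n)$. The guaranteed gain over the sample mean is thus $O(n^{-2}\log^2n)$.

## 4. Discussion

Over $\mathcal P_n$, the value of borrowing strength across locations depends on the errors only through $H$ and $A$. In the main case, the local linear estimator captures nearly all of it.

Several questions remain open. The upper bound holds for every bounded design, and the constant is exact for the class as a whole and for each group design. We have not proved that it is exact for each fixed continuous design. The restriction $\gamma<1$ is used in the lower bound, and smoother densities may permit further gains from smoothing the response. Our bandwidths use $A$, $L$, $H$ and $q$. Finally, (A3) excludes white measurement error, which is present in the simulations of Zhou et al. (2023).

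## Supplementary Material

Write $\ell=\log n$. The notation $a\lesssim b$ means $a\le C\ell^Cb$. An event has *overwhelming probability* if its complement has probability $O(n^{-r})$ for every $r$. All bounds in S1 and S2 are uniform over $\mathcal P_n$ and over the grid.

### S1. A refined Bahadur representation

Let $S_j=n^{-1}\sum_i\psi_i(s_j)$ and $v_j=E\|\psi(s_j)\|^2$. Call a random vector $\varrho$ *negligible* if
$$E\|\varrho\|^2=o(n^{-4/3})\quad\text{and}\quad\max_k\|E(\varrho S_k^{\mathrm T})\|=o(n^{-4/3}).$$

**Lemma 1.** *The vector $\hat\beta(s_j)-\beta(s_j)-S_j$ is negligible. If $q=2$, $H=1$ and $h\asymp h_n$, the local linear estimator at an interior point differs from $\sum_kw_k\{\beta(s_{j+k})+S_{j+k}\}$ by a negligible vector.*

*Proof.* We treat both estimators together. For the local linear one, put $z_{ik}=(1,u_k)^{\mathrm T}\otimes x_i$ and $d_k=\beta(s_{j+k})-\beta(s_j)-\beta'(s_j)k/m$. By (A1), $\|d_k\|\le Ch^{3/2}\le Cn^{-1/2}$. Define

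$$\mathbf J=\sum_kw_k(1,u_k)^{\mathrm T}(1,u_k)\otimes J(s_{j+k}),\qquad b_0=\mathbf J^{-1}\sum_kw_k(1,u_k)^{\mathrm T}\otimes\{J(s_{j+k})(S_{j+k}+d_k)\}.$$

For the pointwise estimator there is a single term, with $z_{i0}=x_i$, $d_0=0$, $\mathbf J=J(s_j)$ and $b_0=S_j$. In both cases $\mathbf J\ge cI$, and the estimation error $\hat b$ minimizes
$$n^{-1}\sum_i\sum_kw_k\rho_\tau\{\eta_i(s_{j+k})+x_i^{\mathrm T}d_k-z_{ik}^{\mathrm T}b\}.$$

Let
$$G_i(b)=\sum_kw_kz_{ik}\big[I\{\eta_i(s_{j+k})\le0\}-I\{\eta_i(s_{j+k})\le z_{ik}^{\mathrm T}b-x_i^{\mathrm T}d_k\}\big].$$
Write $\bar G(b)$ for its mean, and put $U(b)=n^{-1}\sum_i\{G_i(b)-\bar G(b)\}$. By (A2), the objective has a subgradient of the form
$$\mathbf J(b-b_0)-U(b)+O\{(\|b\|+n^{-1/2})^{1+\gamma}\}.\tag{S.1}$$
The functions $G_i$ are bounded, and
$$E\|G_i(b)\|\le C(\|b\|+n^{-1/2}),\qquad E\sup_{\|b'-b\|\le r}\|G_i(b')-G_i(b)\|\le Cr.\tag{S.2}$$

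Apply Bernstein's inequality on a $1/n$-net of the unit ball, and to the envelopes in (S.2). With overwhelming probability, $\|b_0\|\lesssim n^{-1/2}$, $\|U(0)\|\lesssim n^{-3/4}$, and throughout that ball
$$\|U(b)-U(b')\|\lesssim(\|b-b'\|/n)^{1/2}+n^{-1}.$$

Put $b^*=b_0+\mathbf J^{-1}U(b_0)$, so that $\|b^*-b_0\|\lesssim n^{-3/4}$. For $\|b-b^*\|\le n^{-3/4}$, expression (S.1) equals $\mathbf J(b-b^*)$ up to an error $\lesssim n^{-7/8}+n^{-(1+\gamma)/2}$. This error is $o(n^{-5/6})$ because $\gamma>2/3$. The subgradient therefore points outward on a sphere of radius $o(n^{-5/6})$ about $b^*$. By convexity,
$$\hat b=b_0+\mathbf J^{-1}U(b_0)+o(n^{-5/6}).$$
The projection in Section 2.2 makes the exceptional event irrelevant to second moments.

It remains to bound $E\{U(b_0)S_k^{\mathrm T}\}$. By exchangeability, it equals $E[\{G_1(b_0)-\bar G(b_0)\}S_k^{\mathrm T}]$. Deleting the first observation from the sums $b_0$ and $S_k$ changes each by $O(1/n)$. By (S.2), applied conditionally on the other observations, the expectation changes by $O(n^{-3/2})$. After the deletion it is zero. Hence $\hat b-b_0$ is negligible, which proves the first assertion.

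For the local linear estimator, the first block of $b_0$ is $\sum_kW_k(S_{j+k}+d_k)$ with $\sum_kW_k=I_p$. The symmetry of the weights and (A2) give $W_k=w_k\{I_p+O(h^\gamma)\}$. Replacing $W_k$ by $w_kI_p$ creates two errors. The first, $\sum_k(W_k-w_kI_p)(S_{j+k}-S_j)$, has $L^2$ norm $O(n^{-1/2}h^{\gamma+1/2})=o(n^{-5/6})$. The second is nonrandom and of size $O(h^\gamma n^{-1/2})=o(n^{-2/3})$. Both are negligible. ∎

In particular,
$$R_P(\hat\beta)=(nm)^{-1}\sum_jv_j+o(\Delta_n).\tag{S.3}$$

### S2. Proof of Theorem 1

*Bias.* At an interior point, Taylor's formula gives
$$\sum_kw_k\beta(s_{j+k})-\beta(s_j)=h^q\int N_m(u)\beta^{(q)}(s_j+hu)\,du,$$
where $(q-1)!\,N_m(u)=\sum_kw_k(u_k-u)_+^{q-1}-(-u)_+^{q-1}$. These functions are uniformly Lipschitz and have a common compact support. They converge uniformly to a function $N$ with $|\hat N(\omega)|=|1-\hat K(\omega)|/|\omega|^q$.

Recentering the integral at any $s\in(s_{j-1},s_j]$ changes its kernel by $o(1)$, uniformly. Extend $\beta^{(q)}$ by zero. By Plancherel's identity and Young's inequality, the squared bias contributes at most $\{D_K^2+o(1)\}L^2h^{2q}$ to the risk.

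*Variance.* Since $\sum w_k=1$,
$$nE\Big\|\sum_kw_kS_{j+k}\Big\|^2-v_j=\sum_kw_k(v_{j+k}-v_j)-\frac12\sum_{k,k'}w_kw_{k'}E\|\psi(s_{j+k})-\psi(s_{j+k'})\|^2.$$
Sum over interior $j$ and divide by $m$. By (A3), $v_j$ varies by $o(1)$ over distances $O(h)$. The first term thus telescopes to $\sum_kw_k(k/m)\{v_m-v_1+o(1)\}$, which is $o(h)$ because $\sum kw_k=0$. By (A3) and the weak convergence of the weights, the second term is $-\{AB_K+o(1)\}h^H$.

By Lemma 1 and the Cauchy–Schwarz inequality, the remainders and their cross terms contribute $o(\Delta_n)$. Together with (S.3), this proves (a) and (c).

*Choice of kernel.* We have $B_K=c_H\int(1-\hat K^2)|\omega|^{-1-H}d\omega$. The Pinsker filter $\hat K(\omega)=(1-|\omega|^q)_+$ gives
$$D_K=1,\qquad B_K=\frac{4q^2c_H}{H(q-H)(2q-H)}.$$
With these values, the main term of (3.1) equals $\Delta_n$ at $h=h_n$.

Approximate this filter by a smooth, even, compactly supported $\hat K_0$ that equals one near zero and satisfies $0\le1-\hat K_0\le\min(1,|\omega|^q)$. Truncate the Schwartz function $K_0$ far from the origin. Then add an even polynomial on $[-1,1]$ to restore the moments of order below $q$. The transform changes by an arbitrarily small multiple of $\min(1,|\omega|^q)$. This proves (b). ∎

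### S3. The spectrum of the sign process

From now on, $E_0$, $\mathrm{pr}_0$ and $\|\cdot\|_2$ refer to the reference law of $(\xi,\zeta)$. Put $\omega_k=2\pi k/T$, and write $Y_k=T^{-1}\int_0^TY(s)\exp(-\mathrm i\omega_ks)\,ds$ for a periodic process $Y$. Let
$$Z^a(s)=F(a)-I\{X(s)\le a\},\qquad\mu_k^a=E_0|Z_k^a|^2.$$

**Lemma 2.** *Uniformly in $a$:*

*(a) $\sum_{|k|\ge N}\mu_k^a\le CN^{-H}$;*

*(b) $\mu_k^a\le C|k|^{-4H/3}\log(2|k|)$ for $k\ne0$.*

*(c) Moreover, if $\varphi$ is bounded and continuous, and $\varphi(\omega)/\omega^2$ has a finite limit at zero, then*
$$h^{-H}\sum_k\mu_k^a\varphi(h\omega_k)\to\lambda c_H\int\varphi(\omega)|\omega|^{-1-H}d\omega\qquad\text{as }(a,h)\to(0,0).$$

*Proof.* The probability in (R2) equals $\sum_k\mu_k^a(2-2\cos\omega_kt)$. Conditioning on $\zeta$ bounds it by $CE_0|\zeta(t)-\zeta(0)|\le C|t|^H$. Averaging over $0<t<T/N$ gives (a).

For (b), take $t=T/(2|k|)$ and $b=t^{2H/3}$. Then $2T|Z_k^a|\le\int_0^T|Z^a(s+t)-Z^a(s)|\,ds$. The integrand vanishes unless $|X(s)-a|\le b$ or $|X(s+t)-X(s)|>b$. For large $|k|$, (R3) gives $\mu_k^a\le Cb^2\log(1/b)+Ct^{4H}/b^4$, as required.

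For (c), (R2) gives $h^{-H}\sum_k\mu_k^a\{2-2\cos(h\omega_kt)\}\to\lambda|t|^H$ for each $t$. Pointwise convergence of Lévy–Khintchine exponents implies weak convergence of the Lévy measures weighted by $\omega^2/(1+\omega^2)$, when there is no Gaussian part (Gnedenko and Kolmogorov, 1954, §19). This is (c). ∎

### S4. The least favorable laws

The prior must be diffuse at low frequencies, since shrinkage would otherwise gain an amount of order $\Delta_n$. The quantile then moves by slightly more than $h^{q-H}$. When $q=2$ and $H=1$, this exceeds the vertical scale $h^H$ on which the fine structure of $Z^a$ changes. This is why we use many levels $a$.

Fix $\epsilon\in(0,1)$ and put
$$h=(1+\epsilon)h_n,\qquad\delta=h^H\ell^{-3},\qquad a_0=h^H\ell^3,$$
$$\alpha_k=\min\big[(|h\omega_k|^{-q}-1)_+,\ \ell^2\{h(1+|k|)\}^{-H}\big].$$
Then $n^{-1}\asymp h^{2q-H}$ and $\sum_k\alpha_k\lesssim1/h$.

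*Scores.* For $k\ge0$ with $h\omega_k<1$, let $\mathcal H_k\subset L^2$ be spanned by the real and imaginary parts of $Z_k^{j\delta}$, for $|j|\le\ell^6+2$. By stationarity, these spaces are mutually orthogonal, and shifts in $s$ act orthogonally on each. Choose an orthonormal basis of each $\mathcal H_k$, multiply it by $(\alpha_k/n)^{1/2}$, and collect the results in a vector $e^0$. Its norm is shift invariant, and $E_0\|e^0\|^2\lesssim1/(nh)\lesssim h^2$. Set
$$\chi=I(\|e^0\|\le h^{1/4},\ |\xi|\le\delta^{-1/2}),\qquad e=\chi e^0 .$$
Markov's inequality gives $\mathrm{pr}_0(\chi=0)\le C\delta$.

Let $Y(s)$ be a bounded function of $X(s)$. Only the Fourier terms $\pm k$ of the stationary process $\chi Y$ correlate with $\mathcal H_k$. Bessel's inequality therefore gives
$$n\|\partial_s^iE_0\{eY(s)\}\|^2\le\sum_k\alpha_k\omega_k^{2i}E_0|Y_k|^2.\tag{S.4}$$

*Densities.* Let $\varpi$ be a smooth density supported on $[-1,1]$ with $\sum_j\varpi(t-j)=1$, and put $\varpi_\delta(t)=\varpi(t/\delta)/\delta$. For a function $\Phi$ of $(\xi,\zeta)$, define
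$$\Phi^{[t]}=\Phi(\xi+t,\zeta),\qquad r_t=\exp\Big(-\frac{2t\xi+t^2}{2\sigma^2}\Big),\qquad\mathcal T\Phi=\int\varpi_\delta(t)\,r_t\,\Phi^{[t]}\,dt .$$
Then $E_0(r_t\Phi^{[t]})=E_0\Phi$. Also, $|r_t-1|\le C\delta^{1/2}$ whenever $|t|\le\delta$ and $\chi^{[t]}=1$.

Let $\kappa_0$ be smooth with bounded derivatives, equal to the identity on $[-1/8,1/8]$, and such that $|\kappa_0|\le1/4$ and $|\kappa_0'|\le1$. Put $\kappa(t)=\kappa_0(\ell t)/\ell$. For every vector $\vartheta$,
$$p_\vartheta=1+\mathcal T\kappa(\vartheta^{\mathrm T}e)-E_0\kappa(\vartheta^{\mathrm T}e)$$
is a probability density within $1\pm1/\ell$. Under it, $X(s)$ has distribution function $F(a)-M(s,a)$, where
$$M(s,a)=E_0\{\kappa(\vartheta^{\mathrm T}e)W_a(s)\},\qquad W_a(s)=F(a)-\int\varpi_\delta(t)I\{X(s)\le a+t\}\,dt .$$

*Prior.* Let $x$ take the values $x^{(g)}$ with probabilities $\pi_g$, for $g=1,\dots,p$. Let $t_1,\dots,t_p$ be the dual basis, so that $\sum_g\|t_g\|^2/\pi_g=\mathrm{tr}(\Omega^{-1})$. For $\theta=(\theta_1,\dots,\theta_p)$, define $P_\theta$ by taking $y=X$, with density $p_{\theta_g}$ in group $g$.

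Write $Q_g(s)$ for the $\tau$th quantile in that group, and $f_g(s)$ for the density at the quantile. Model (1.1) holds exactly, with
$$\beta=\sum_gt_gQ_g,\qquad\psi(s)=\frac{t_g\,[\tau-I\{X(s)\le Q_g(s)\}]}{\pi_gf_g(s)}\ \text{ in group }g.\tag{S.5}$$
Under the prior, the $\theta_g$ are independent $N(0,\pi_g^{-1}I)$ vectors.

**Lemma 3.** *With overwhelming prior probability, $P_\theta\in\mathcal P_n^0$ and, for every $g$,*
$$\mathrm{pr}_0\{|\theta_g^{\mathrm T}e|>1/(8\ell)\}\le\delta,\quad\|p_{\theta_g}-1\|_2\lesssim h,\quad\sup_s|Q_g|\le a_0,\quad\sup_s|f_g-f_0|\lesssim h^H.$$

*Proof.* Each bound below holds with overwhelming probability. In Steps 1–4, we write $\vartheta=\theta_g$ and $Q=Q_g$.

*Step 1: removing the link.* Since $\|e\|\le h^{1/4}$, the prior mean of $\mathrm{pr}_0\{|\vartheta^{\mathrm T}e|>1/(8\ell)\}$ is at most $2\exp(-ch^{-1/2}\ell^{-2})$. By Markov's inequality, this probability is smaller than every power of $1/n$. Gaussian concentration gives $\|\vartheta\|\le n$ and $\|p_\vartheta-1\|_2\le C\|\vartheta^{\mathrm T}e\|_2\lesssim h$.

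By stationarity, $M(s,a)=E_0\{\kappa(\vartheta^{\mathrm T}O_se)W_a(0)\}$. Here $O_s$ is an orthogonal matrix whose entries are trigonometric polynomials with frequencies below $1/h$, and $O_se$ has the law of $e$. Thus $M$ is smooth.

Put $u(s,a)=E_0\{eW_a(s)\}$. Each fixed derivative of $M-\vartheta^{\mathrm T}u$ is bounded by a power of $n$ times the probability above. It is therefore smaller than every power of $1/n$.

*Step 2: derivatives of $M$.* For $k\ne0$, Jensen's inequality gives $E_0|(W_a)_k|^2\le\int\varpi_\delta(t)\mu_k^{a+t}dt$. By (S.4) and Lemma 2(a),
$$\|u\|\le C\ell h^{q-H},\qquad\|\partial_s^iu\|\lesssim h^{q-i}\quad(i\ge1).$$
For $j\ge1$, we have $|\partial_a^jW_a(s)|\le C+C\delta^{-j}I\{|X(s)-a|\le\delta\}$. By (R3), every Fourier coefficient of this process has second moment $\lesssim\delta^{2-2j}$. Hence
$$\|\partial_s^i\partial_a^ju\|^2\lesssim n^{-1}h^{-1-2i}\delta^{2-2j}\lesssim h^{2(q-i-j)}.$$
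Apply Gaussian tail bounds on a polynomially fine net, and use the next derivatives between its points. Uniformly in $s$ and $|a|\le1$,
$$|M|\le C\ell^2h^{q-H},\qquad|\partial_s^i\partial_a^jM|\lesssim h^{q-i-j}\quad(1\le i+j\le q+1).\tag{S.6}$$

*Step 3: the quantile curve.* We have $Q=o(1)$ and $F(Q)-\tau=M(s,Q)$. Since $q\ge2H$, it follows that $|Q|\le C\ell^2h^{q-H}\le a_0$.

Differentiate the equation $N\le q$ times. Induction and (S.6) give $|Q^{(N)}|\lesssim h^{q-N}$. Indeed, a term with $j$ derivatives of $M$ in $a$ is $\lesssim h^{q-N+j(q-1)}$, and a term containing $F^{(j)}$ with $j\ge2$ is $\lesssim h^{jq-N}$. In particular,
$$Q^{(q)}(s)=f_0^{-1}\vartheta^{\mathrm T}(\partial_s^qu)\{s,Q(s)\}+o(1).\tag{S.7}$$

*Step 4: Conditions (A2) and (A3).* The density of $X(s)$ is $F'(a)-\partial_aM(s,a)$. By (S.6), $\partial_aM$ has size $\lesssim h$ and gradient $\lesssim1$. Its $\gamma$-Hölder seminorm is thus $\lesssim h^{1-\gamma}$, which tends to zero. This gives (A2) and the bound on $f_g-f_0$.

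The levels $Q(s)$ and $Q(s+t)$ tend to zero and differ by $o(t)$. By (R2), the two signs differ with probability $\{\lambda+o(1)\}t^H$, uniformly for $0<t\le h_n\ell$. Also, $f_g(s+t)-f_g(s)=O(t^\gamma)=o(t^{H/2})$. Formula (S.5) now gives (A3).

*Step 5: the Sobolev constraint.* For fixed $a_1,\dots,a_p\in[-a_0,a_0]$, consider the Gaussian process
$$\Xi(s)=f_0^{-1}\sum_gt_g\,\theta_g^{\mathrm T}\partial_s^qu(s,a_g).$$
Use (S.4) and Lemma 2(c), with $\varphi(\omega)=(|\omega|^q-\omega^{2q})_+$. They give
$$E\|\Xi(s)\|^2\le\{1+o(1)\}\frac{2q\,c_HA\,h^{H-2q}}{(q-H)(2q-H)n}=\{1+o(1)\}(1+\epsilon)^{H-2q}L^2.$$

Partition $[0,1]$ into intervals $I$ of length of order $h^{H/6}$. By Parseval's identity and Lemma 2(b), the covariance operator of $\Xi$ on $L^2(I)$ has norm at most
$$C\sup_{k,a}\alpha_k\omega_k^{2q}\mu_k^a/n\lesssim h^{H/3}.$$
This is smaller than $|I|$ by a power of $n$. Gaussian concentration gives $\int_I\|\Xi\|^2\le|I|L^2/(1+\epsilon)$. A net makes the bound uniform in $I$ and in $(a_1,\dots,a_p)$.

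On each $I$, freeze $Q_g(s)$ at the left endpoint. By (S.6) and Step 3, this changes (S.7) by $\lesssim h^{-1}h^{q-1}|I|$, which tends to zero. Summing over $I$ gives $\int_0^1\|\beta^{(q)}\|^2\le L^2$ for large $n$. ∎

### S5. Proof of Theorem 2

We may give the estimator all of $(x_i,\xi_i,\zeta_i)$. We may also project it onto the unit ball, which contains $\beta(s)$ for every $\theta$. In this section, $E$ averages over both the prior and the data.

*An information inequality.* Fix $s$ and a coordinate $l$. Let $\Lambda$ be the prior precision matrix, and let $c(\theta)$ be a bounded smooth vector field with bounded derivative. Let $\phi$ be $n$ times the score of one observation in the direction $c(\theta)$. Put
$$\mathcal S=n^{-1}\sum_i\phi_i+\operatorname{div}c-c^{\mathrm T}\Lambda\theta.$$
Differentiating the quantile equation gives $c^{\mathrm T}\nabla\beta_l=E_\theta(\phi\psi_l)/n$. Integration by parts in $\theta$ then yields
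$$E\{(\check\beta_l-\beta_l)\mathcal S\}=\frac{E(\phi\psi_l)}n,\qquad E\mathcal S^2=\frac{E\phi^2}n+E(c^{\mathrm T}\Lambda c)+E\operatorname{tr}\{(\nabla c)^2\}.$$
Expanding $E(\check\beta_l-\beta_l-\mathcal S)^2\ge0$, we obtain a form of the van Trees inequality:
$$\frac{E\psi_l^2}n-E(\check\beta_l-\beta_l)^2\le\frac{E(\psi_l-\phi)^2}n+E(c^{\mathrm T}\Lambda c)+E\operatorname{tr}\{(\nabla c)^2\}.\tag{S.8}$$
The first-order risk appears exactly on the left, so we need the right side only up to a factor $1+o(1)$.

*The vector field.* Put $\nu_k=\alpha_k/(1+\alpha_k)$ and
$$Y^a=\sum_{|j|\le\ell^6+2}\varpi(a/\delta-j)Z^{j\delta},\qquad\Phi^a=\sum_k\nu_kY_k^a\exp(\mathrm i\omega_ks),\qquad\bar\mu_k^a=E_0|Y_k^a|^2.$$
Then $\Phi^a=z(a)^{\mathrm T}e^0$ for a smooth, compactly supported vector function $z$, and
$$\|z(a)\|^2=n\sum_k\nu_k(1-\nu_k)\bar\mu_k^a.\tag{S.9}$$
Since $\nu_k$ decreases in $|k|$, summation by parts and the $L^1$ bound for the Dirichlet kernel give $|\Phi^a|\le C\ell$. For $|a|\le a_0$,
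$$\|Y^a(s)-Z^a(s)\|_2\le C\delta^{1/2},\qquad\|\partial_a\Phi^a\|_2\le C\delta^{-1/2}.$$

Take the $g$th block of $c$ to be
$$c_g=\frac{t_{gl}\,z\{Q_g(s)\}}{n\pi_gf_0}.$$
It depends only on $\theta_g$. All terms in (S.8) are bounded by powers of $n$, so we may work on the event of Lemma 3. Write $a=Q_g(s)$.

*The first term of (S.8).* With $\kappa'=\kappa'(\theta_g^{\mathrm T}e)$, the score in group $g$ in the direction $z(a)$ is
$$\Upsilon=\{\mathcal T(\kappa'\chi\Phi^a)-E_0(\kappa'\chi\Phi^a)\}/p_{\theta_g}.$$
For $|t|\le\delta$, shifting $\xi$ by $t$ changes probabilities by $O(\delta)$. Thus $(\kappa'\chi)^{[t]}=1$ outside an event of probability $O(\delta)$. In addition,
$$\|(\Phi^a)^{[t]}-\Phi^a\|_2\le C\delta^{1/2},\qquad\chi^{[t]}|r_t-1|\le C\delta^{1/2},\qquad E_0\Phi^a=0.$$
Together with $\|p_{\theta_g}-1\|_2\lesssim h$, these facts give $\|\Upsilon-\Phi^a\|_2\le C\ell\delta^{1/2}=o(h^{H/2})$. By Lemma 3, we also have
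$$\big\|(f_0/f_g)[\tau-I\{X(s)\le a\}]-Y^a(s)\big\|_2=o(h^{H/2}).$$
Finally, $\|Y^a(s)-\Phi^a\|_2^2=\sum_k(1-\nu_k)^2\bar\mu_k^a$, which is $O(h^H)$ by (S.11) below. Since $p_{\theta_g}\le1+1/\ell$, group $g$ contributes at most
$$\frac{t_{gl}^2}{n\pi_gf_0^2}\Big\{\sum_k(1-\nu_k)^2\bar\mu_k^a+o(h^H)\Big\}.\tag{S.10}$$

*The second term.* By (S.9), group $g$ contributes $t_{gl}^2(n\pi_gf_0^2)^{-1}\sum_k\nu_k(1-\nu_k)\bar\mu_k^a$.

*The third term.* The matrix $\nabla c$ is block diagonal, and each block has rank at most one. Moreover,
$$|z'(a)^{\mathrm T}\nabla Q_g|=|E_0\{\kappa'\chi\,(\partial_a\Phi^a)\,W_a(s)\}|/f_g\le C\delta^{-1/2}.$$
This term is therefore $O(n^{-2}\delta^{-1})=o(h^H/n)$.

*Conclusion.* The sums in the first two terms add to $\sum_k(1-\nu_k)\bar\mu_k^a$. By the definition of $\alpha_k$,
$$1-\nu_k\le\min(1,|h\omega_k|^q)+\ell^{-2}\{h(1+|k|)\}^HI(h|\omega_k|<1).$$
Also, $\bar\mu_k^a$ is at most a convex combination of the $\mu_k^{j\delta}$, with weights that do not depend on $k$. Apply Lemma 2(c) to the first part of the bound and Lemma 2(a) to the second. The second part contributes $O(h^H/\ell)$, so
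$$\sum_k(1-\nu_k)\bar\mu_k^a\le\{1+o(1)\}\frac{2q\,\lambda c_H}{H(q-H)}h^H.\tag{S.11}$$

Sum (S.8) over $l$, and use $\sum_g\|t_g\|^2/\pi_g=\mathrm{tr}(\Omega^{-1})$. Uniformly in $s$ and $\check\beta$,
$$\frac{E\|\psi(s)\|^2}{n}-E\|\check\beta(s)-\beta(s)\|^2\le\{1+o(1)\}\frac{2q\,c_HA\,h^H}{H(q-H)n}=\{1+o(1)\}(1+\epsilon)^H\Delta_n.$$

Average over the grid. Because the losses are bounded, conditioning the prior on the event of Lemma 3 changes the left side by $o(\Delta_n)$. The conditioned prior is supported on $\mathcal P_n^0$, where (S.3) applies. Hence
$$\inf_{P\in\mathcal P_n^0}\{R_P(\hat\beta)-R_P(\check\beta)\}\le\{1+o(1)\}(1+\epsilon)^H\Delta_n .$$
Letting $\epsilon\to0$ completes the proof. ∎
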